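# Guaranteed Stability Margins for LQG Control of a Heated/Cooled Rod with Point Actuators and Point Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the Linear Quadratic Gaussian (LQG) compensator for an insulated rod with point actuators and point sensors has a stability margin that survives every choice of control weights and noise levels. We assume a constant state weight, independent sensor noises, and a driving noise that is either uniform or white in space. Then such a margin exists if and only if no sensor is located at an actuator.

Let $d$ be the least distance from a sensor to an actuator on the unit rod. For uniform noise the guaranteed tolerance to sensor gain errors lies between $\sqrt d$ and $5\sqrt d$. For white noise it is of order $1/\log(2/d)$, with constants depending on the spacing among the actuators and among the sensors. For uniform noise we also give a rule for placing and weighting the sensors under which the compensator is stable and tolerates the failure of all but one sensor.

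## 1 Introduction

A Linear Quadratic Regulator (LQR) has gain and phase margins that do not deteriorate as it is tuned. This follows from Kalman's return difference identity [Ka64], and Safonov and Athans extended it to several loops [SA77]. Doyle [Do78] showed, using an unstable second order plant, that the guarantee can disappear when a Kalman filter supplies the state.

The usual responses are to check each LQG design separately, or to add fictitious noise at the input to recover the regulator's loop [DS79], [LSA81]. More recent work extends the state feedback margins to decentralized regulators [KL23] and shows that Doyle's fragility makes LQG controllers hard to learn [Le26]. Work on placing actuators and sensors mostly optimizes the nominal cost [Mo11], [Ch18], [AW26]. The effect of their relative position on robustness has been studied numerically in flow control [Be13].

Krener [Kr21] set up the LQG problem for a rod that is heated, cooled and measured at finitely many points. His last example puts the sensors halfway between the actuators. One might expect it to be safer to put them at the actuators, because the plant is then passive and every positive proportional gain stabilizes it. So we ask: *for which positions of the sensors does the rod's LQG compensator have a guaranteed margin, and how large is it?* We know of no earlier answer.

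Let $\alpha_*$ be the supremum of the relative sensor gain errors that are tolerated for all control weights and all noise levels. Let $d$ be the least distance from a sensor to an actuator. For a constant state weight and independent sensor noises we prove the following.

- Under the spatially uniform driving noise of [Kr21], $\sqrt d\le\alpha_*\le5\sqrt d$ for any numbers of actuators and sensors.
- Under the same noise, put a sensor at the midpoint of each segment cut out by the actuators, with precision proportional to the segment's length. Then the margin is $1$, the largest possible, at every control weight and overall noise level.
- Under spatially white driving noise, $\alpha_*$ is of order $1/\log(2/d)$. The constants depend only on the least spacing among the actuators and among the sensors.

In both models one collocated pair makes $\alpha_*=0$. For diagonal control weights the same orders hold for gain errors at the actuators, with constants depending on the spacing.

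The mechanism is simple. To cool a warm rod quickly the regulator makes a narrow cold spot at each actuator. A sensor at that spot whose gain is slightly low reports less cooling than the filter predicts. The filter concludes that the rod has warmed, and more cooling is applied. Away from the actuators this effect is bounded, because the squared modulus of each closed loop frequency response is convex in space there.

Section 2 describes the compensator and its margin. Section 3 derives the guarantees for uniform noise, and Section 4 applies them to Krener's example. Section 5 proves the converse, which Section 6 illustrates. Sections 7 and 8 treat white noise and actuator errors, and Section 9 concludes.

## 2 LQR for the Rod and the Margin of the Compensator

Let $H=L^2(0,1)$ with norm $\|\cdot\|$, and let $V=H^1(0,1)$. Both spaces are complex. The Neumann Laplacian $L:V\to V'$ is given by $\langle Lf,g\rangle=\int_0^1 f'\bar g'\,dx$. Its eigenvalues are $\lambda_n=n^2\pi^2$, with eigenfunctions $\phi_0=1$ and $\phi_n=\sqrt2\cos n\pi x$.

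The actuators are at distinct points $\xi_1,\dots,\xi_m$ of $[0,1]$ and the sensors are at distinct points $\zeta_1,\dots,\zeta_p$. Put
$$
Bu=\sum_k u_k\delta_{\xi_k},\qquad (Cz)_i=z(\zeta_i),\qquad d_i=\min_k|\zeta_i-\xi_k|,\qquad d=\min_i d_i .
$$
Without noise the rod is $z_t=-Lz+Bu$, $y=Cz$. The criterion is
$$
\int_0^\infty \|z\|^2+|u|_R^2\,dt,\qquad |u|_R^2=\langle Ru,u\rangle ,
$$
where $R$ is real and positive definite. When $R$ is diagonal its entries are $r_k$. The Euclidean norm and its matrix norm are written $|\cdot|$.

The operator $-L$ generates an analytic semigroup, $(1+L)^{-1/2}B$ is bounded, the whole state is penalized, and the feedback $u_1=-\int z\,dx$ stabilizes the rod. The parabolic LQR theory [LT00, Chapter 2] therefore gives the following facts. The least cost from $z^0$ is $\langle Pz^0,z^0\rangle$, where $P=P^*\ge0$ maps $H$ boundedly into $V$. The optimal feedback $u=-Kz$, with $K=R^{-1}B^*P$, is bounded on $H$ and exponentially stabilizing. Finally,
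$$
\langle Lf,Pg\rangle+\langle Pf,Lg\rangle+\langle RKf,Kg\rangle=\langle f,g\rangle,\qquad f,g\in V. \tag{1}
$$
This is the weak form of the Riccati PDE in [Kr21].

Write $P_{ij}=\langle P\phi_i,\phi_j\rangle$ and $k_n=K\phi_n$. Then $(\lambda_i+\lambda_j)P_{ij}+\langle Rk_i,k_j\rangle=\delta_{ij}$, so
$$
|k_0|_R=1,\qquad |k_n|_R\le1,\qquad |P_{ij}|\le\frac1{\lambda_i+\lambda_j}\quad\text{for }(i,j)\ne(0,0). \tag{2}
$$
We do not use the diagonal series proposed for $P$ in [Kr21], because a diagonal $P$ cannot satisfy (1). The vectors $k_n=P_{nn}R^{-1}B^*\phi_n$ would be $R$-orthogonal, so all but $m$ of them would vanish. This would force $\phi_n(\xi_1)=0$ for all large $n$, which is impossible.

Let $A=L+BK$. For $\operatorname{Re}s\ge0$ the map $s+A:V\to V'$ is injective and is a compact perturbation of $1+L$, so it is invertible. Given $c\in\mathbb C^m$ define
$$
v=(s+A)^{-1}Bc,\qquad a=c-Kv,\qquad\text{so that}\qquad (s+L)v=Ba. \tag{3}
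$$
Set $f=g=v$ in (1), substitute $Lv=Ba-sv$, and add $|a|_R^2$ to complete the square. This gives a form of Kalman's identity,
$$
|c|_R^2=\|v\|^2+|a|_R^2+2\operatorname{Re}s\,\langle Pv,v\rangle\ \ge\ \|v\|^2+|a|_R^2 . \tag{4}
$$

For real $s>0$ there is a reverse inequality. Start the rod at $v$ and apply $u(t)=-e^{-st}a$. The Laplace transform of the $n$th mode, in the variable $\sigma$, is
$$
\frac{\langle v,\phi_n\rangle}{\sigma+s}\cdot\frac{\sigma-\lambda_n}{\sigma+\lambda_n}.
$$
The second factor has modulus one on the imaginary axis. By Plancherel's theorem this control costs $(\|v\|^2+|a|_R^2)/(2s)$, which must be at least $\langle Pv,v\rangle$. Hence
$$
|c|_R^2\le2\left(\|v\|^2+|a|_R^2\right),\qquad s>0. \tag{5}
$$

Now add independent white sensor noises with intensities $N=\operatorname{diag}(\nu_1,\dots,\nu_p)>0$, and a driving noise that is white in time with unit intensity. The other constants in [Kr21] can be absorbed into $R$ and $N$. The LQG compensator is
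$$
\hat z_t=-L\hat z+Bu+M(y-C\hat z),\qquad u=-K\hat z,
$$
with filter gain $M=\Sigma C^*N^{-1}$. Here $\Sigma$ is the stabilizing solution of $L\Sigma+\Sigma L+\Sigma C^*N^{-1}C\Sigma=W$, and $W$ is the spatial covariance of the driving noise. We consider two cases.

*Uniform noise.* The kernel of $W$ is the constant $1$, as in [Kr21]. Put
$$
\ell=\Big(\sum_i\nu_i^{-1}\Big)^{1/2},\qquad w_i=\frac1{\ell^2\nu_i}.
$$
Choosing $N$ amounts to choosing $\ell>0$ and relative precisions $w_i>0$ with sum one. The kernel of $\Sigma$ is the constant $1/\ell$, and $My=\ell\left(\sum_iw_iy_i\right)\phi_0$. The operator $L+MC$ is triangular, with eigenvalues $\ell,\lambda_1,\lambda_2,\dots$.

*White noise.* Here $W=I$, so $\Sigma$ solves (1) with $C^*,N$ in place of $B,R$. We mark the objects of this dual regulator with a superscript $o$. Then $M=(K^o)^*$ and $L+MC=(A^o)^*$.

In both cases $s+L+MC:V\to V'$ is invertible for $\operatorname{Re}s\ge0$.

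Suppose that sensor $i$ actually reports $\gamma_iz(\zeta_i)$ while the compensator is unchanged. As usual, complex $\gamma_i$ represent errors of both gain and phase. Let $\Delta=\operatorname{diag}(\gamma_i-1)$ and $\tilde z=z-\hat z$. The noise free closed loop is
$$
z_t=-Az+BK\tilde z,\qquad \tilde z_t=-(L+MC)\tilde z-M\Delta Cz .
$$
Its form on $V\times V$ satisfies Gårding's inequality, so the semigroup is analytic and its generator has compact resolvent. The loop is therefore exponentially stable exactly when it has no eigenvalue with $\operatorname{Re}s\ge0$. Solving for $\tilde z$ and $z$ in terms of $\Delta Cz$ shows that such an $s$ is an eigenvalue if and only if
$$
\det\left(I+\Delta T(s)\right)=0,\qquad T(s)=C(s+A)^{-1}BK(s+L+MC)^{-1}M. \tag{6}
$$

The *margin* $\alpha$ is the largest number such that the loop is exponentially stable whenever $\max_i|\gamma_i-1|<\alpha$. Always $\alpha\le1$, because setting every $\gamma_i=0$ restores the rod's zero eigenvalue. From (6),
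$$
\sup_{s>0}\max_i T_{ii}(s)\ \le\ \frac1\alpha\ \le\ \sup_{\operatorname{Re}s\ge0}|T(s)|. \tag{7}
$$
Indeed, if $s>0$ and $T_{ii}(s)>0$, then lowering the single gain $\gamma_i$ to $1-1/T_{ii}(s)$ makes $s$ an eigenvalue. Our upper bounds on margins are all obtained from real gain reductions.

The *guaranteed margin* $\alpha_*$ is the infimum of $\alpha$ over all $R>0$ and all diagonal $N>0$, with the positions fixed.

## 3 Guaranteed Margins under Uniform Noise

For uniform noise $(s+L+MC)\phi_0=(s+\ell)\phi_0$. So $T$ has rank one,
$$
T_{ij}(s)=\frac{\ell}{s+\ell}\,v_s(\zeta_i)\,w_j,\qquad v_s=(s+A)^{-1}Bk_0, \tag{8}
$$
and (6) becomes
$$
1+\frac{\ell}{s+\ell}\sum_iw_i(\gamma_i-1)v_s(\zeta_i)=0. \tag{9}
$$
Since $A\phi_0=Bk_0$ we have $v_0=1$. By (2) and (4), $\|v_s\|\le1$ for every $R$ and every $s$ with $\operatorname{Re}s\ge0$.

Call the components of $[0,1]\setminus\{\xi_1,\dots,\xi_m\}$ the *gaps*. On each gap (3) gives $v_s''=sv_s$, so
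$$
\left(|v_s|^2\right)''=2|v_s'|^2+2\operatorname{Re}s\,|v_s|^2\ge0 .
$$
Thus $|v_s|^2$ is convex on each gap.

If $\zeta_i$ lies between two actuators, convexity gives $|v_s|\ge|v_s(\zeta_i)|$ all the way from $\zeta_i$ to one of them. If its gap contains an end of the rod, then $v_s'$ vanishes at that end, so $|v_s|$ is nondecreasing toward the actuator. In either case $d_i|v_s(\zeta_i)|^2\le\|v_s\|^2\le1$. Since $|\ell/(s+\ell)|\le1$, equation (9) yields the first guarantee.

**Theorem 1.** *Under uniform noise, if $d>0$, then for every $R>0$ and every diagonal $N>0$,*
$$
\alpha\ \ge\ \Big(\sum_i w_i\,d_i^{-1/2}\Big)^{-1}\ \ge\ \sqrt d .
$$

Now place one sensor at the midpoint of each gap and let $w_i$ be the length of that gap. The midpoint value of a convex function is at most its mean. With the Cauchy–Schwarz inequality this gives
$$
\Big(\sum_iw_i|v_s(\zeta_i)|\Big)^2\le\sum_iw_i|v_s(\zeta_i)|^2\le\|v_s\|^2\le1. \tag{10}
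$$
Suppose that $|\gamma_i-1|\le1$ for all $i$. If $\operatorname{Re}s\ge0$ and $s\ne0$, then $|\ell/(s+\ell)|<1$, so (9) fails. At $s=0$ equation (9) reads $\sum_iw_i\gamma_i=0$. Each nonzero $\gamma_i$ has positive real part, so this holds only if every $\gamma_i$ is zero.

Next consider the compensator by itself. Its generator is $-(A+MC)$, and its stability is again decided by its eigenvalues. Let $\chi_s=(s+A)^{-1}\phi_0$, and note that $v_s=1-s\chi_s$. A point with $\operatorname{Re}s\ge0$ is an eigenvalue of the compensator exactly when
$$
1+\ell\sum_iw_i\chi_s(\zeta_i)=0. \tag{11}
$$
Multiplying by $s$ gives $s+\ell=\ell\sum_iw_iv_s(\zeta_i)$. By (10), $|s+\ell|\le\ell$, so $s=0$. But for $s>0$, (10) also gives
$$
\sum_iw_i\chi_s(\zeta_i)=\frac1s\Big(1-\sum_iw_iv_s(\zeta_i)\Big)\ge0 .
$$
By continuity this sum is nonnegative at $s=0$, so (11) fails there too. We have proved the following.

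**Theorem 2.** *Under uniform noise, let the actuators be placed arbitrarily. Let the sensors be at the midpoints of the gaps, with $w_i$ equal to the length of the gap. Then for every $R>0$ and $\ell>0$ the compensator is exponentially stable. The closed loop is exponentially stable whenever $|\gamma_i-1|\le1$ for all $i$ and some $\gamma_i\ne0$. In particular $\alpha=1$.*

## 4 Example One

The last example of [Kr21] has actuators at $0,\frac12,1$ and equally precise sensors at $\frac14,\frac34$. In our normalization $R=\operatorname{diag}(1,\frac14,1)$, $\ell=\sqrt2$ and $w_1=w_2=\frac12$, so Theorem 2 applies.

Each sensor may independently have any gain in $(0,2]$, or any phase error up to $60^\circ$. Either one may fail outright. All of this remains true however cheap the control and however small the common sensor noise.

## 5 Loss of Margin as a Sensor Approaches an Actuator

For $\operatorname{Re}s\ge0$, $s\ne0$, let $\mu=\sqrt s$ be the principal root. The Green's function of $s+L$ is
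$$
G_s(x,\xi)=\frac1{2\mu}\sum_{j\in\mathbb Z}\left(e^{-\mu|x-\xi+2j|}+e^{-\mu|x+\xi+2j|}\right). \tag{12}
$$
For $s>0$ it satisfies
$$
G_s(\xi,\xi)\ge\frac1{2\mu},\qquad G_s(x,\xi)\ge e^{-\mu|x-\xi|}G_s(\xi,\xi),\qquad s\|G_s(\cdot,\xi)\|^2\le G_s(\xi,\xi). \tag{13}
$$
The first two inequalities are read off from (12). The third follows by testing $(s+L)G_s=\delta_\xi$ against $G_s$.

Suppose first that there is one actuator, at $\xi$, with $R=r$. For $s>0$ put
$$
F(s)=\sqrt r\,\left(1+KG_s(\cdot,\xi)\right).
$$
This is the spectral factor of the regulator, as in [CW92]. In (3) we have $v=aG_s(\cdot,\xi)$ and $\sqrt r\,c=aF(s)$. So (4) and (5) give
$$
\|G_s(\cdot,\xi)\|^2+r\ \le\ F(s)^2\ \le\ 2\left(\|G_s(\cdot,\xi)\|^2+r\right). \tag{14}
$$
The function $F$ is real, continuous and nonzero, and it tends to $\sqrt r$ as $s\to\infty$. Hence it is positive.

By (2), $\sqrt r\,k_0=\pm1$, so $v_s=\pm G_s(\cdot,\xi)/F(s)$. The sign is positive because $v_s\to1$ as $s\to0$. Now (13) and (14) yield
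$$
v_s(x)=\frac{G_s(x,\xi)}{F(s)}\ \ge\ \left(\frac{\mu}{4+8r\mu^3}\right)^{1/2}e^{-\mu|x-\xi|}. \tag{15}
$$

To pass to several actuators, take $R$ diagonal, fix $r_k$, and let the other $r_j$ tend to infinity. Let $P^{(k)}$ be the Riccati operator when only actuator $k$ is present. Clearly $P\le P^{(k)}$. So for a fixed $z^0$ the optimal controls $u_j$, $j\ne k$, tend to zero in $L^2(0,\infty)$, while $u_k$ stays bounded. Along a subsequence $u_k$ converges weakly, and the trajectory converges weakly in $L^2(0,t;H)$ for every $t$. Weak lower semicontinuity of the cost gives
$$
\liminf\langle Pz^0,z^0\rangle\ge\langle P^{(k)}z^0,z^0\rangle .
$$
By polarization every entry $P_{ij}$ converges to $P^{(k)}_{ij}$.

The norm of an operator $E$ from $H$ to $C[0,1]$ is at most $\sqrt2\sum_i(\sum_j|E_{ij}|^2)^{1/2}$. For $E=P-P^{(k)}$, the bounds (2) make the $i$th term $O(i^{-3/2})$ uniformly. By dominated convergence $P\to P^{(k)}$ in this norm. Since $(Kf)_j=(Pf)(\xi_j)/r_j$, we obtain a reduction that we shall use several times.

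**Lemma.** *If $R$ is diagonal, $r_k$ is fixed and the other $r_j\to\infty$, then row $k$ of $K$ converges in norm to the gain for actuator $k$ alone, and the other rows converge to zero. Consequently $(s+A)^{-1}:V'\to V$ converges in norm for each $s$ with $\operatorname{Re}s\ge0$.*

Fix a sensor $i$ and keep only its nearest actuator. By (8) and (15), as $r\to0$ and $\ell\to\infty$,
$$
\liminf T_{ii}(\mu^2)\ \ge\ \tfrac12\,w_i\sqrt\mu\,e^{-\mu d_i}.
$$
If $d_i>0$, the choice $\mu=1/(2d_i)$ makes the right side $w_i/\sqrt{8ed_i}$, and $8e<25$. If $d_i=0$, the right side is unbounded in $\mu$. The Lemma restores the other actuators with an arbitrarily small change in $T_{ii}(\mu^2)$, and (7) then bounds the margin. Letting $w_i\to1$ at a sensor with $d_i=d$, and recalling Theorem 1, we reach the answer for uniform noise.

**Theorem 3.** *Under uniform noise,*
$$
\sqrt d\ \le\ \alpha_*\ \le\ 5\sqrt d .
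$$
*For fixed relative precisions $w$, the infimum of $\alpha$ over $\ell$ and diagonal $R$ is at most $5\min_i\sqrt{d_i}/w_i$. If sensor $i$ is at an actuator, then for every $\epsilon>0$ some such design acquires a positive real eigenvalue when $\gamma_i$ alone is lowered by less than $\epsilon$.*

## 6 Example Two

Let one actuator and one sensor both be at $x=0$, with uniform noise. Taking $s=\min(\ell,r^{-2/3})$ in (8) and (15) gives $T(s)\ge s^{1/4}/\sqrt{48}$. Hence
$$
\alpha\le7\max\left(\ell^{-1/4},\,r^{1/6}\right).
$$

The compensator itself is already unstable at moderate weights. Test $A\chi_0=\phi_0$ against $\phi_0$ to get $K\chi_0=1$, so $L\chi_0=1-\delta_0$. Equation (1) with $f=\chi_0$ and $g=\phi_0$ gives $\langle\chi_0,\phi_0\rangle=P_{00}$. Therefore
$$
\chi_0(0)=P_{00}-\sum_{n\ge1}\frac2{\lambda_n}=P_{00}-\frac13 .
$$
From $z^0=1$ the control $u=-\sigma e^{-\sigma t}$ costs at most
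$$
\frac1{2\sigma}+\frac\sigma2\Big(r+\sum_{n\ge1}\frac2{\lambda_n^2}\Big).
$$
Minimizing over $\sigma>0$ gives $P_{00}\le\sqrt{r+1/45}$. So the left side of (11) is negative at $s=0$ whenever
$$
\sqrt{r+\tfrac1{45}}+\frac1\ell<\frac13 .
$$
It tends to $1$ as $s\to\infty$, because $\chi_s(0)=(1-v_s(0))/s$ and $0<v_s(0)\le G_s(0,0)/\sqrt r$. Under this condition the compensator therefore has a positive eigenvalue. The condition holds for $r=1/25$ and $\ell=12$.

## 7 Guaranteed Margins under White Noise

Under uniform noise the filter corrects only the mean temperature. Under white noise it corrects infinitely many modes, and we need bounds on the gains that are uniform in the weights.

Choose $h\in(0,1]$ so that the actuators are at least $h$ apart and the sensors are at least $h$ apart. Then $m,p\le1+1/h$. We write $\lesssim$ for an inequality whose constant depends only on $h$, and $\asymp$ when it holds in both directions. Put $[s]=1+|s|$. Throughout, $\operatorname{Re}s\ge0$.

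We begin with two estimates for any $v\in V$ that solves $(s+L)v=Ba$:
$$
|a|\lesssim[s]^{3/4}\|v\|,\qquad |Cv|\lesssim[s]^{1/4}e^{-d\sqrt{|s|/2}}\|v\|. \tag{16}
$$
For the first, fix a smooth even $\theta\ge0$ supported in $(-1,1)$ with $\theta(0)=1$, and let $\epsilon=h[s]^{-1/2}$. Let $\psi(x)$ be the sum of the three functions $\theta((x-y)/\epsilon)$ with $y=\xi_k,\,-\xi_k,\,2-\xi_k$. Then $\psi$ satisfies the Neumann conditions, $\psi(\xi_k)\ge1$, and $\psi$ vanishes at the other actuators. So
$$
|a_k|\le|\langle v,\bar s\psi-\psi''\rangle|\lesssim\left(|s|\epsilon^{1/2}+\epsilon^{-3/2}\right)\|v\|\lesssim[s]^{3/4}\|v\| .
$$
For the second, note that $\operatorname{Re}\mu\ge\sqrt{|s|/2}$ and that every distance appearing in (12) is at least $|x-\xi|$. Summing the geometric series gives
$$
|G_s(x,\xi)|\lesssim|s|^{-1/2}e^{-|x-\xi|\sqrt{|s|/2}},\qquad |s|\ge1. \tag{17}
$$
Since $v=\sum_ka_kG_s(\cdot,\xi_k)$, this settles $|s|\ge1$. For $|s|\le1$ the cosine series gives $|v(x)|\lesssim\|v\|+|a|\sum_{n\ge1}\lambda_n^{-1}\lesssim\|v\|$.

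Next we bound the gains $k_n$. For $n\ge1$, equation (1) with $g=\phi_n$ reads $\langle(\lambda_n+A)f,P\phi_n\rangle=\langle f,\phi_n\rangle$. Let $f$ be the $v$ of (3) at $s=\lambda_n$. Then
$$
\langle c,Rk_n\rangle=\langle v,\phi_n\rangle=\frac{\langle Ba,\phi_n\rangle}{2\lambda_n}. \tag{18}
$$
By (16) and (4) the right side is $\lesssim\lambda_n^{-1/4}|c|_R$ in modulus. Taking $c=k_n$, and using (2) for $n=0$, we get
$$
|k_n|_R\lesssim(n+1)^{-1/2}. \tag{19}
$$

If $R$ is diagonal, we claim further that
$$
|K(s+A)^{-1}\phi_n|\lesssim\frac{[s]^{3/4}}{(n+1)^{1/2}\left([s]+n^2\right)},\qquad n\ge0. \tag{20}
$$
Apply $K(s+A)^{-1}$ to the identity $(s+A)\phi_n=(s+\lambda_n)\phi_n+Bk_n$. With $c=k_n$ in (3), this gives
$$
(s+\lambda_n)\,K(s+A)^{-1}\phi_n=a. \tag{21}
$$
By (16), (4) and (19), $|a|\lesssim[s]^{3/4}(n+1)^{-1/2}$. This proves (20) unless $n=0$ and $|s|\le1$.

In the remaining case let $\kappa=\sum_kr_k^{-1}$ and use (3) with $c_k=1/(\kappa r_k)$. Then $|c|_R=\kappa^{-1/2}$ and $R\ge\kappa^{-1}I$, so by (4),
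$$
|K(s+A)^{-1}Bc|=|c-a|\le\kappa^{1/2}|c-a|_R\le2 .
$$
In $V'$ we have $Bc=\phi_0+\sum_{n\ge1}b_n\phi_n$ with $|b_n|\le\sqrt2$. The bounds already proved for $n\ge1$ are summable. Subtracting those terms proves (20) for $n=0$.

We can now bound $T$. Given $\eta\in\mathbb C^p$, put $f=(s+L+MC)^{-1}M\eta$. By duality,
$$
\langle f,\phi_n\rangle=\left\langle\eta,\,K^o(\bar s+A^o)^{-1}\phi_n\right\rangle. \tag{22}
$$
Apply (19) to the regulator and (20) to the dual regulator, whose weight $N$ is diagonal. Then
$$
|Kf|_R\lesssim|\eta|\sum_{n\ge0}\frac{[s]^{3/4}}{(n+1)\left([s]+n^2\right)}\lesssim[s]^{-1/4}\log(2+|s|)\,|\eta| .
$$
Finally $T(s)\eta=Cv$, where $v$ is given by (3) with $c=Kf$. So (4) and (16) yield, for $d>0$,
$$
|T(s)|\lesssim e^{-d\sqrt{|s|/2}}\log(2+|s|)\lesssim\log(2/d). \tag{23}
$$
The last step uses $\log(2+|s|)\le\log(2+d^2|s|)+2\log(1/d)$.

To see that the logarithm is attained, take one actuator at $\xi$ and one sensor at $\zeta$, with $|\xi-\zeta|=d$ and $R=N=r$. All constants in this part are absolute. We know that $\sqrt r\,k_0=1$ and $\sqrt r\,c=aF(s)$. So (18) gives
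$$
\sqrt r\,k_n=\frac{\phi_n(\xi)}{2\lambda_nF(\lambda_n)},\qquad n\ge1,
$$
and likewise for the dual regulator. For $s>0$ and $\eta=1$, equations (21) and (22) give
$$
\langle f,\phi_n\rangle=\frac{\sqrt r\,k_n^o}{(s+\lambda_n)F^o(s)} .
$$
Since $T(s)=\sqrt r\,(Kf)\,G_s(\zeta,\xi)/F(s)$, we obtain
$$
T(s)=\frac{G_s(\zeta,\xi)}{sF(s)F^o(s)}\left[1+\sum_{n\ge1}\frac{s}{s+\lambda_n}\,\tau_n\,\phi_n(\xi)\phi_n(\zeta)\right],\qquad \tau_n=\frac1{4\lambda_n^2F(\lambda_n)F^o(\lambda_n)}. \tag{24}
$$

Choose an integer $J\ge1$ with $Jd\le1$, and set $s=\lambda_J$ and $r=s^{-3/2}$. By (13) and (17), $\|G_t(\cdot,\xi)\|^2\asymp t^{-3/2}$ for $t\ge1$, uniformly in $\xi$. By (14), both $F(t)$ and $F^o(t)$ are $\gtrsim t^{-3/4}$ for $t\ge1$, and both are $\asymp t^{-3/4}$ for $1\le t\le s$. Thus $0<\tau_n\lesssim1/n$ for all $n\ge1$, and $\tau_n\asymp1/n$ for $n\le J$. Also $G_s(\zeta,\xi)\ge e^{-\pi}/(2\sqrt s)$, so the factor in front of the bracket in (24) is $\gtrsim1$.

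Inside the bracket, the terms with $n>J$ contribute $O\left(J^2\sum_{n>J}n^{-3}\right)=O(1)$. For $n\le J$ we have $\frac12\le s/(s+\lambda_n)\le1$ and
$$
\phi_n(\xi)\phi_n(\zeta)\ge\phi_n(\xi)^2-2\pi nd .
$$
The subtracted terms contribute $O(Jd)=O(1)$. The double angle formula gives $\phi_n^2+\phi_{2n}^2\ge7/8$ everywhere, so
$$
\sum_{n\le J}\frac{\phi_n(\xi)^2}{n}\ \ge\ \frac7{32}\sum_{n\le J/2}\frac1n .
$$
Hence $T(\lambda_J)\gtrsim\log J$ once $J$ exceeds an absolute constant.

For a general configuration choose an actuator $k$ and a sensor $i$ at distance $d$, and apply the Lemma to both the regulator and its dual. Then $T_{ii}(\lambda_J)$ approaches the value just estimated. Take $J=\lfloor1/d\rfloor$, or let $J\to\infty$ if $d=0$, and use (7). When $\lfloor1/d\rfloor$ is below the absolute constant, the bound $\alpha\le1$ suffices. Together with (23) this proves the following.

**Theorem 4.** *Under white noise, $\alpha_*=0$ if $d=0$. If $d>0$, then*
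$$
\frac{c_h}{\log(2/d)}\ \le\ \alpha_*\ \le\ \frac{C_0}{\log(2/d)},
$$
*where $c_h>0$ depends only on $h$ and $C_0$ is absolute. The upper bounds need only diagonal $R$ and real gain reductions.*

## 8 Gain Errors at the Actuators

Suppose instead that the sensors are exact and that actuator $k$ delivers $\gamma_ku_k$. Then
$$
\hat z_t=-A\hat z+MC\tilde z,\qquad \tilde z_t=-(L+MC)\tilde z-B\Delta K\hat z .
$$
So (6) and (7) hold with $T$ replaced by
$$
T^a(s)=K(s+A)^{-1}MC(s+L+MC)^{-1}B .
$$
Let $\alpha_*^a$ be the infimum of the resulting margin over diagonal $R$ and $N$.

Under white noise, $T^a$ is the transpose of the $T$ obtained by exchanging the actuators with the sensors and $R$ with $N$. So Theorem 4 applies.

Under uniform noise and for $s\ne0$, the function $f=(s+L+MC)^{-1}\delta_{\xi_k}$ satisfies $f=G_s(\cdot,\xi_k)-(\ell/s)\sum_iw_if(\zeta_i)$. Solving for this sum gives
$$
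T^a_{jk}(s)=\frac{\ell}{s+\ell}\left(K(s+A)^{-1}\phi_0\right)_j\sum_iw_i\,sG_s(\zeta_i,\xi_k).
$$
For $|s|\le1$ the cosine series gives $|sG_s|\le4/3$. With (17) and (20) we get, for $d>0$,
$$
|T^a(s)|\lesssim[s]^{1/4}e^{-d\sqrt{|s|/2}}\lesssim d^{-1/2},
$$
and this extends to $s=0$ by continuity.

With one actuator and $s>0$, equation (21) gives $sK(s+A)^{-1}\phi_0=1/F(s)$. Hence $T^a(s)=\sum_iT_{ii}(s)$, and every term is positive by (15). The lower bounds of Section 5 and the Lemma therefore carry over.

**Theorem 5.** *For diagonal $R$ and $N$, and under either noise model, $\alpha_*^a>0$ if and only if $d>0$. In that case $\alpha_*^a\asymp\sqrt d$ under uniform noise and $\alpha_*^a\asymp1/\log(2/d)$ under white noise, with constants depending only on $h$.*

## 9 Conclusion

For a constant state weight, independent sensor noises, and uniform or white driving noise, the rod's LQG compensator has a guaranteed margin exactly when no sensor is at an actuator. We have found the order of that margin in both models. Under uniform noise, the interleaved arrangement in Krener's example is a case of a general rule that gives the largest possible margin.

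We have not treated other state weights or noise covariances, or simultaneous errors at the sensors and the actuators.
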